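\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tikz,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\resp}{\mathcal{R}}

\title{Cutting Out a Task: A Short Proof for Response Time Computation with Harmonic Periods and Release Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Deppert and Jansen on fixed-priority uniprocessor scheduling: for $n$ tasks with harmonic periods and release jitter, the worst-case response time of a task can be computed with $\Oh(n^2\log p_{\max})$ arithmetic operations, where $p_{\max}$ is the largest period. As usual, the tasks of higher priority must have utilization below one. The known proof runs a binary search over instances of the mixing set problem. We give a self-contained proof that rests on one elementary lemma. If the time slots of an interfering task with smallest period are cut out of the time axis, then the other tasks again form an instance with harmonic periods. Repeating this step yields the response time after $\Oh(n^2)$ arithmetic operations, so the logarithmic factor disappears as well.
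\end{abstract}

\section{Introduction}

We study the exact computation of response times for sporadic tasks that share one preemptive processor, have fixed priorities, and may be released late.

\paragraph*{Model}
A task system consists of tasks $\tau_1,\dots,\tau_n$, listed from the highest priority to the lowest. Task $\tau_i$ has an integer execution time $c_i\geq 1$, an integer period $p_i\geq 1$, and an integer release jitter $\eta_i\geq 0$. Its jobs arrive at least $p_i$ time units apart. Each becomes ready at most $\eta_i$ units after its arrival and needs the processor for at most $c_i$ units. The periods are \emph{harmonic} if, among any two of them, one divides the other. Deadlines do not enter the computation below, so we omit them.

\paragraph*{Response Time Analysis}
Following Audsley et al.~\cite{audsley} and Tindell et al.~\cite{tindell}, the \emph{worst-case response time} of $\tau_n$ is taken to be
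\begin{equation}\label{eq:rn}
  r_n=\min\Big\{\,t\in\Z_{\geq 0}\;\Big|\;t\geq c_n+\sum_{i<n}c_i\ceil[\Big]{\frac{t+\eta_i}{p_i}}\Big\}.
\end{equation}
As in~\cite{dj}, \emph{response time computation} (RTC) is the problem of evaluating~\eqref{eq:rn}, and we assume that $\sum_{i<n}c_i/p_i<1$. Without this assumption the right-hand side of the inequality exceeds $t$ for every $t\geq 0$, and $r_n$ does not exist.

\paragraph*{Related Work}
For arbitrary periods, Eisenbrand and Rothvo\ss~\cite{er} showed that RTC is NP-hard, already without jitter. For harmonic periods without jitter, Bonifaci et al.~\cite{bonifaci} found a polynomial algorithm, and Nguyen et al.~\cite{ngj22} reached time $\Oh(n\log n)$. The latter method extends to equal jitters and to certain other restricted jitters~\cite{ngj19,djk}.

Deppert and Jansen~\cite[Theorem~1]{dj} settled harmonic periods with general jitters $\eta_i\leq p_i$ in time $\Oh(n^2\log p_{\max})$. Theirs is the only proof of polynomiality for this case that we know of. It dualizes the question whether $r_n\leq k$ and reduces it, for large $k$, to the \textsc{Mixing Set} problem. A second argument shows that $k$ is large enough once it reaches the jitter-free response time, which is computed by~\cite{bonifaci} or~\cite{ngj22}. Bounds on $r_n$ then allow a binary search, each step of which calls the \textsc{Mixing Set} algorithm of Conforti and Zambelli~\cite{cz}. Table~\ref{tab:overview} collects the running times.

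\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
release jitters & running time & source\\
\midrule
all zero & $\Oh(n\log(n+p_{\max}))$ & \cite{bonifaci}\\
all equal & $\Oh(n\log n)$ & \cite{ngj19,ngj22}\\
$0\leq\eta_i\leq p_i$ & $\Oh(n^2\log p_{\max})$ & \cite{dj}\\
$0\leq\eta_i$ & $\Oh(n^2)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Algorithms for RTC with harmonic periods.}
\label{tab:overview}
\end{table}

\paragraph*{Our Contribution}
We prove the theorem of Deppert and Jansen in the following slightly stronger form.

\begin{theorem}\label{thm:main}
If the periods are harmonic and $\sum_{i<n}c_i/p_i<1$, then $r_n$ can be computed with $\Oh(n^2)$ arithmetic operations, for any integer release jitters $\eta_i\geq 0$.
\end{theorem}

The proof reduces RTC to itself with one task fewer (Lemma~\ref{lem:cut}). It uses no duality, no binary search, and no external result. The idea is as follows. An interfering task with the smallest period $p$ occupies $c$ out of every $p$ time slots, and we delete these slots. Every other period is a multiple of $p$ and therefore shrinks by the same factor $(p-c)/p$. Hence the remaining tasks are still periodic and harmonic, and we only have to record their new jitters.

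Several ingredients have precedents. Measuring time by the processor supply available to a group of tasks is familiar from hierarchical scheduling~\cite{mfc,sl}. Expansions with respect to a chain of divisors were used for \textsc{Mixing Set} by Conforti et al.~\cite{cdw}. Closest to our algorithm is the recurrence of Nguyen et al.~\cite{ngj19,ngj22}: when all jitters are zero, our intermediate response times are theirs up to scaling. What we add is the jitter update~\eqref{eq:update}, which makes the recursion exact for arbitrary jitters.

\paragraph*{Notation}
We write $p_{\max}$ and $\eta_{\max}$ for the largest period and the largest jitter of the input. As in~\cite{dj}, running time is the number of arithmetic operations. These include comparison and division with rounding.

\section{Preliminaries}

It is convenient to let all quantities range over $\Z$ (compare the formulations in~\cite{dj,singh}). An \emph{instance} $I$ consists of an integer $\gamma$ and $k\geq 0$ integer triples $(c_i,p_i,\eta_i)$, called tasks, such that $c_i,p_i\geq 1$, the periods $p_i$ are harmonic, and $U=\sum_i c_i/p_i<1$. Put
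\[
  \Phi_I(t)=\gamma+\sum_{i}c_i\ceil[\Big]{\frac{t+\eta_i}{p_i}},
\]
and call an integer $t$ a \emph{solution} of $I$ if $t\geq\Phi_I(t)$. The difference between $t-\Phi_I(t)$ and $(1-U)t$ is bounded, so $I$ has a least solution, which we denote by $\resp(I)$. If $k=0$, then $\resp(I)=\gamma$.

\begin{observation}\label{obs:instance}
Under the assumptions of Theorem~\ref{thm:main}, the instance $I$ given by $\gamma=c_n$ and the tasks $(c_i,p_i,\eta_i)$ for $i<n$ has $\resp(I)=r_n$.
\end{observation}
\begin{proof}
As the jitters are non-negative, every solution satisfies $t\geq c_n+Ut$ and is thus positive. So the condition $t\geq 0$ in~\eqref{eq:rn} is redundant.
\end{proof}

\section{Response Time Computation}

\subsection{Cutting Out a Task}

Let $I$ be an instance with at least one task. Choose a task $(c,p,\eta)$ with smallest period and put $q=p-c$. Then $q\geq 1$, since $c/p\leq U<1$. For every other task $i$, define integers $m_i,a_i,b_i$ by
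\[
  p_i=m_i\,p,\qquad \eta_i=\eta+a_i\,p+b_i,\qquad 0\leq b_i<p,
\]
and set
\begin{equation}\label{eq:update}
  p_i'=m_i\,q,\qquad \eta_i'=\eta+a_i\,q+\min\{b_i,q\}.
\end{equation}
Let $I'$ consist of $\gamma$ and the tasks $(c_i,p_i',\eta_i')$. Figure~\ref{fig:cut} illustrates the construction.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.55,yscale=0.85,>=stealth,font=\footnotesize]
  \foreach \a/\b in {-1/3,4/6,9/9,14/12}{
    \fill[gray!15] (\a,0) -- (\a+2,0) -- (\b,-2) -- cycle;
    \draw[fill=gray!60] (\a,0) rectangle (\a+2,0.3);
  }
  \draw (-1,0) node[left=6pt] {$I$} -- (19,0);
  \draw (3,-2) node[left=6pt] {$I'$} -- (15,-2);
  \foreach \x in {-1,...,19} \draw (\x,0) -- (\x,-0.08);
  \foreach \x in {3,...,15} \draw (\x,-2) -- (\x,-2.08);
  \foreach \x in {-1,4,9,14,19} \node[below] at (\x,-0.05) {$\x$};
  \foreach \x/\l in {3/-1,6/2,9/5,12/8,15/11} \node[below] at (\x,-2.05) {$\l$};
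  \foreach \x/\l in {5/2,13/3,15/2} \draw[->] (\x,0.85) node[above] {$\tau_{\l}$} -- (\x,0.33);
  \foreach \x/\l in {6/2,11/3,12/2} \draw[->] (\x,-1.45) node[above] {$\tau_{\l}$} -- (\x,-1.97);
\end{tikzpicture}
\caption{The dark slots of the task $(c,p,\eta)=(2,5,1)$ are cut out. Arrows mark the points of $p_i\Z-\eta_i$ for two further tasks. The task $\tau_2=(3,10,5)$ becomes $(3,6,4)$, and $\tau_3=(2,20,7)$ becomes $(2,12,5)$.}
\label{fig:cut}
\end{figure}

\begin{lemma}\label{lem:cut}
$I'$ is an instance, and $\resp(I)=T(\resp(I'))$, where $T(y)=y+c\,\ceil{(y+\eta)/q}$.
\end{lemma}
\begin{proof}
The remaining periods are all scaled by $q/p$ and stay integral. So they are harmonic, and their utilization is $\frac pq\big(U-\frac cp\big)<\frac pq\big(1-\frac cp\big)=1$. Thus $I'$ is an instance.

Every integer $t$ has a unique representation
\[
  t=xp-s-\eta\qquad\text{with } x\in\Z \text{ and } 0\leq s<p,
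\]
and here $x=\ceil{(t+\eta)/p}$. Call $t$ \emph{free} if $s<q$. Likewise, every integer $y$ has a unique representation $y=xq-s-\eta$ with $0\leq s<q$, and then $T(y)=y+cx=xp-s-\eta$. Hence $T$, which is strictly increasing, maps $\Z$ onto the set of free integers. The lemma therefore follows from two claims.

\medskip\noindent
\emph{The least solution of $I$ is free.}
Let $t=xp-s-\eta$ be a solution with $q\leq s<p$. Then $t-c+\eta\leq (x-1)p$. So in passing from $t$ to $t-c$, the ceiling of the chosen task drops from $x$ to at most $x-1$, and no other ceiling grows. This gives
\[
  \Phi_I(t-c)\;\leq\;\Phi_I(t)-c\;\leq\;t-c,
\]
so $t-c$ is a smaller solution.

\medskip\noindent
\emph{An integer $y$ solves $I'$ if and only if $t=T(y)$ solves $I$.}
Write $y=xq-s-\eta$ and $t=xp-s-\eta$ with $0\leq s<q$. For every task $i$ other than the chosen one,
\[
  \ceil[\Big]{\frac{t+\eta_i}{p}}
  =x+a_i+\ceil[\Big]{\frac{b_i-s}{p}}
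  =x+a_i+\ceil[\Big]{\frac{\min\{b_i,q\}-s}{q}}
  =\ceil[\Big]{\frac{y+\eta_i'}{q}},
\]
because the two ceilings in the middle both equal $1$ if $b_i>s$ and both equal $0$ otherwise. Divide by $m_i$ and round up. Since $\ceil{\ceil{z}/m_i}=\ceil{z/m_i}$ for every real $z$, we obtain
\[
  \ceil[\Big]{\frac{t+\eta_i}{p_i}}=\ceil[\Big]{\frac{y+\eta_i'}{p_i'}}.
\]
The chosen task contributes $cx$ to $\Phi_I(t)$, so $\Phi_I(t)=\Phi_{I'}(y)+cx$. As also $t=y+cx$, the inequalities $t\geq\Phi_I(t)$ and $y\geq\Phi_{I'}(y)$ are equivalent.
\end{proof}

\subsection{The Algorithm}

Lemma~\ref{lem:cut} translates directly into a recursion.

\begin{algorithm}[H]
\caption{\textsc{Cut}$(I)$}
\label{alg:cut}
\begin{algorithmic}[1]
  \State \textbf{if} $I$ has no task \textbf{then return} $\gamma$
  \State remove from $I$ a task $(c,p,\eta)$ with smallest period, and set $q\gets p-c$
  \ForAll{remaining tasks $i$}
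    \State $a\gets\floor{(\eta_i-\eta)/p}$;\quad $b\gets\eta_i-\eta-ap$
    \State $p_i\gets(p_i/p)\,q$;\quad $\eta_i\gets\eta+aq+\min\{b,q\}$
  \EndFor
  \State $y\gets\textsc{Cut}(I)$
  \State \Return $y+c\,\ceil{(y+\eta)/q}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cut} and induction on the number of tasks, Algorithm~\ref{alg:cut} returns $\resp(I)$. For the instance of Observation~\ref{obs:instance} this value is $r_n$. There are $n$ calls, and each performs $\Oh(n)$ operations apart from its recursive call.
\end{proof}

For $n\geq 2$ we have $p_{\max}\geq p_1>c_1\geq 1$, so Theorem~\ref{thm:main} implies the bound $\Oh(n^2\log p_{\max})$ of~\cite{dj}. The rest of this section is not needed for the proof.

\paragraph*{An Example}
Take the three tasks of Figure~\ref{fig:cut} and $c_4=2$. The algorithm removes $(2,5,1)$, then $(3,6,4)$, and finally $(2,6,5)$. Starting from $\gamma=2$, the calls return
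\[
  2+2\ceil[\Big]{\frac{2+5}{4}}=6,\qquad
  6+3\ceil[\Big]{\frac{6+4}{3}}=18,\qquad
  18+2\ceil[\Big]{\frac{18+1}{3}}=32.
\]
The usual iteration of $\Phi_I$ confirms $r_4=32$: it runs through $2,9,14,18,23,25,27,30,32$.

\paragraph*{Size of the Numbers}
The operation count does not conceal any growth of the operands.

\begin{observation}
When Algorithm~\ref{alg:cut} is run on the instance of Observation~\ref{obs:instance}, all periods stay in $[1,p_{\max}]$, all jitters stay in $[0,\eta_{\max}]$, and all returned values lie in $[1,B]$, where $B=p_{\max}(c_n+\eta_{\max}+p_{\max})$.
\end{observation}
\begin{proof}
Periods only decrease. Each new jitter $\eta_i'$ lies between $\eta$ and $\eta_i$. This is clear from~\eqref{eq:update} if $a_i\geq 0$. If $a_i\leq-1$, then $b_i-c\leq\min\{b_i,q\}\leq q$ gives
\[
  \eta_i\;\leq\;\eta_i-(a_i+1)c\;\leq\;\eta_i'\;\leq\;\eta+(a_i+1)q\;\leq\;\eta.
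\]
Consequently the returned values increase from $c_n$ to $r_n$. Finally, harmonicity implies $U\leq 1-1/p_{\max}$, and $\sum_{i<n}c_i\leq Up_{\max}$. Hence $\Phi_I(B)\leq UB+c_n+\eta_{\max}+p_{\max}\leq B$, and so $r_n\leq B$.
\end{proof}

\section{Conclusion}

For harmonic periods, RTC with release jitter can be solved by removing one task at a time, and each removal is a change of radix from $p$ to $p-c$. Harmonicity is needed for one purpose: in every round, the smallest period must divide the others.

The quadratic cost comes from the jitter updates. If all jitters are equal, then~\eqref{eq:update} leaves them unchanged and only rescales the periods by a common factor. After sorting, each removal can then be done in constant time, which recovers the $\Oh(n\log n)$ bound of Nguyen et al.~\cite{ngj19,ngj22}. We leave open whether $\Oh(n\log n)$ operations suffice for arbitrary jitters.

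\end{document}
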